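# Similar Survivors, Diverse Outputs: The Minimax Diversity Loss of Progressive Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive selection previews $N$ candidates, finishes $k$ of them and delivers the one with the highest final reward. Recent work recovers part of the output diversity this costs by letting the selector drop the best preview. We determine how much any selector can guarantee. Consider cosine diversity in unrestricted dimension, and selectors that see exact features but remember no earlier request. Their minimax loss against native sampling is $\Theta(\log k/\log N)$ for all $2\le k\le N$. When $k\to\infty$ and $\log k=o(\log N)$, the leading constant lies between $1/e$ and $1/2$. A small worst-case loss $\delta$ therefore takes $k^{\Theta(1/\delta)}$ candidates. The lower bound keeps its order on instances with bounded previews and any fixed preview–final correlation in $(0,1)$. The selector that attains the rate deliberately keeps *similar* survivors. Memory changes the answer exponentially: over enough requests, storing the sum of the delivered features cuts the pool to $O(k/\delta)$.

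## 1 Introduction

Progressive pruning starts many candidates, scores a preview of each and finishes only a few, the *survivors* (Guimarães & Perona, 2026). The user receives the survivor with the highest final reward. Anonymous (2027) separates *set diversity*, the spread among survivors, from *output diversity*, the variation of the delivered sample across requests. That paper shows that keeping the best preview, the *champion*, often fixes the output. Its two champion-free selectors, exact max-sum and density, recover a third or more of the diversity that pruning loses on four image generators.

How far can a better selector go? An example in that paper's Appendix A.4 suggests a direction. With two equally likely modes, keeping both survivors from one mode loses no output diversity, because the final comparison has nothing to choose between. In a rich feature space, however, a pool contains no near-duplicates, and it is not clear how much of this effect remains.

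We answer the question in the worst case. The final reward may favour a direction in feature space that the previews do not reveal. The final comparison then pushes every request the same way, by an amount set by the width of the survivor set in that direction. We call this the *width constraint*. It applies whether or not the champion survives, and it calls for survivor sets that are narrow, on average, in every direction at once.

- We prove that every selector without memory loses at least $c\log k/\log N$ on some prompt, and at least $(1/e-o(1))\log k/\log N$ as $k\to\infty$.
- We construct *narrow selection*, which attains this order in every dimension, given exact features. For $\log k=o(\log N)$ its constant is at most $1/2$, or $1$ for a version that runs in near-linear time.
- We show that a selector with one vector of memory loses at most $4k/N+\log T/(T-1)$ over $T$ requests, when $k$ divides $N$.

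## 2 Related work

**Inference-time alignment.** Analyses of best-of-$N$ bound its divergence from the base model or its regret in reward (Beirami et al., 2024; Huang et al., 2025; Sriraman & Block, 2026). The closest result to ours is the champion constraint of Anonymous (2027), which restricts only selectors that keep the champion. We know of no earlier rate for the diversity that arbitrary selectors lose to an unknown final ranking.

**Set diversification.** Max-sum objectives and determinantal point processes spread out a chosen set (Gollapudi & Sharma, 2009; Kulesza & Taskar, 2012). Recent work selects diverse sets of reasoning traces or responses from a pool (Salmani et al., 2026; Prada-Corral et al., 2026). Our objective is the law of one member of the set, picked by a rule the selector cannot predict.

**Decompositions of measures.** Conditioning on a Gaussian observation splits a distribution into components of small average covariance at a small cost in information (Eldan, 2020; El Alaoui & Montanari, 2022). Our selector borrows this device. Boedihardjo et al. (2021) and Jain et al. (2022) determine the dimension-free covariance loss of a finite partition, and the lower bound there also uses logarithmic dimension.

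A covariance bound controls the maximum of $k$ draws only up to a factor $\sqrt k$, which points to a loss of $k/\log N$. We bound exponential moments instead, keep the draws distinct, and halve the constant with the optimality condition for mixture likelihoods (Lindsay, 1983). Other borrowed techniques are credited where they are used.

## 3 Output diversity and its worst-case loss

**Progressive selection.** A *prompt* is a law of a triple $(r,z,R)$: a preview reward, a unit feature $z\in\mathbb R^d$ and a final reward. The dimension $d$ is arbitrary. A request draws $N$ independent triples. A *selector* sees $(r_i,z_i)_{i\le N}$ and keeps a set $S$ of exactly $k$ candidates, possibly at random. The request delivers $Y=\arg\max_{i\in S}R_i$.

As in Anonymous (2027), the selector has no memory of other requests. We let it see the final feature exactly. This strengthens the lower bounds and is an assumption of the upper bounds. Logarithms are natural.

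**Output diversity.** The expected cosine distance between two independent deliveries, and its value under native sampling, are
$$D=1-\|\mathbb E z_Y\|^2,\qquad D_0=1-\|\mathbb E z\|^2 .$$
The *minimax loss* is
$$\Lambda(N,k)=\inf_{\text{selectors}}\ \sup_{\text{prompts}}\ (D_0-D).$$

**Theorem 1 (Minimax loss).** *There are absolute constants $c,C>0$ such that, for all $2\le k\le N$,*
$$c\,\frac{\log k}{\log N}\le\Lambda(N,k)\le C\,\frac{\log k}{\log N}.$$
*If $k\to\infty$ and $\log k/\log N\to0$, then*
$$\Big(\frac1e-o(1)\Big)\frac{\log k}{\log N}\le\Lambda(N,k)\le\Big(\frac12+o(1)\Big)\frac{\log k}{\log N}.$$

Section 4 gives the lower bounds and Section 5 the upper bounds. Appendix A contains all proofs.

## 4 When every selector fails: the width constraint

**Spread can be harmful.** For a survivor set $S$, let $\omega(S)$ be the average of $\max_{i\in S}\langle u,z_i\rangle$ over uniform unit vectors $u$. This is half the mean width of $S$.

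**Proposition 1 (Width identity).** *Let $z$ be uniform on the unit sphere, let $r$ be independent of $z$, and let $R=\langle\theta,z\rangle$ for a unit vector $\theta$. Every selector that uses features only through their inner products has*
$$D=1-\big(\mathbb E\,\omega(S)\big)^2 .$$

For two survivors, $\omega(S)$ is proportional to their Euclidean distance. Among these selectors, keeping the closest pair is therefore best and keeping the farthest pair is worst. With constant previews, exact max-sum keeps the farthest pair at every positive strength. For $d=3$ and $N\to\infty$, the closest pair, a random pair and the farthest pair give $D=1$, $8/9$ and $3/4$.

**Logarithmic dimension forces width.** In fixed dimension, a large pool contains very narrow sets. In dimension of order $\log N$ it does not. Let $z$ be uniform on the unit sphere of $\mathbb R^d$, let $r$ have any law, and let $\xi$ be standard normal, all independent. Put
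$$R=r+\sigma\big(\langle g,z\rangle+\nu\xi\big),\qquad \sigma>0,\quad \nu\in\{0,1\}. \tag{1}$$
The vector $g\sim\mathcal N(0,I_d)$ is drawn once per prompt and shared by its requests. The selector may know everything about the model except $g$. Here $D_0=1$. Write
$$\mathcal L=\mathbb E_g[D_0-D],\qquad \Gamma=\mathbb E[R_Y-r_Y]/\sigma$$
for the average loss and the *finishing gain*.

**Theorem 2 (Width constraint).** *In model (1), every selector with $2\le k\le N$ satisfies the following.*

*(a) If $\nu=1$ and $d=\lceil32\log N\rceil$, then for every preview law*
$$\mathcal L\ge\frac{\big(\Gamma-N^{-2}\sqrt{\log k}\big)_+^2}{9d}.$$

*(b) If in addition the previews lie in an interval of length $h\sigma$, then $\mathcal L\ge c(h)\log k/\log N$, where $c(h)>0$ depends only on $h$.*

*(c) If $\nu=0$, $d=\lceil2\log N\rceil$ and the previews lie in an interval of length $h\sigma$ with $h$ fixed, then $\mathcal L\ge(1/e-o(1))\log k/\log N$ as $k\to\infty$, uniformly over $N\ge k$ and over selectors.*

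**Good previews do not remove the constraint.** For previews uniform on $[0,1]$, the correlation of $r$ and $R$, pooled over prompts, is $(1+12(1+\nu)\sigma^2)^{-1/2}$. Parts (b) and (c) thus cover every fixed correlation in $(0,1)$.

With unbounded previews, such as Gaussian ones, a selector may fill $k-1$ slots with candidates that have almost no chance of winning. It then gives up the reason for finishing them. Part (a) covers this case: a finishing gain of order $\sqrt{\log k}$, which best-of-$k$ achieves, costs diversity of order $\log k/\log N$.

## 5 Narrow selection

The selector blurs the feature of a random candidate, then draws the survivors from the candidates that could have produced the blurred point. It has integer parameters $m$ and $M\ge k$ with $mM\le N$, and a parameter $\varepsilon\in(0,1)$.

1. **Shell.** Take the first $mM$ candidates, with mean feature $\bar z$. Sort them by $\|z_i-\bar z\|$, cut the list into $m$ consecutive *shells* of size $M$, and choose one uniformly. Let $\rho$ be its largest distance to $\bar z$, and set
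$$p=2(1-\varepsilon)\rho^{-2}\log M,\qquad t=(1-\varepsilon)p.$$
If $\rho=0$, keep a uniformly random $k$-subset of the shell and stop.

2. **Cell.** The *one-stage* version lets $\pi$ be uniform on the shell. The *two-stage* version puts $K_w(i)=e^{-p\|z_i-w\|^2/2}$ and finds a finitely supported distribution $q$ maximising $\sum_i\log f_i$ over the shell, where $f_i=\sum_wq(w)K_w(i)$. It draws $w\sim q$ and sets $\pi_i=K_w(i)/(Mf_i)$.

3. **Survivors.** Draw $I\sim\pi$ and put $U=z_I+G/\sqrt t$, with $G$ standard Gaussian. Draw $J_1,\dots,J_k$ independently with probabilities proportional to $\pi_ie^{-t\|z_i-U\|^2/2}$. Keep them, replacing repeats by other members of the shell.

**Theorem 3 (Narrow selection).** *Let $j\in\{1,2\}$ be the number of stages, and put*
$$\eta=k^2M^{-\varepsilon^2/2},\qquad \kappa=\frac1{1-\varepsilon}\sqrt{\frac{\log k}{j\log M}}+2\eta .$$
*For every prompt and every rule that delivers one survivor,*
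$$D\ge(1-\kappa^2)D_0-5/m. \tag{2}$$
*With integrable rewards and argmax delivery, $\mathbb ER_Y\ge\mathbb ER$. If moreover $R=\psi(r,z)+\xi$, with $\xi$ independent of $(r,z)$ and $\psi$ in an interval of length $\Delta$, then*
$$\mathbb ER_Y\ge\mathbb E\psi+\mathbb E\max(\xi_1,\dots,\xi_k)-\eta\Delta. \tag{3}$$

When $\log k=o(\log N)$, suitable parameters give $\kappa^2=(1/j+o(1))\log k/\log N$, with $5/m$ of lower order and $\eta=1/\log N$. By Eq. (3), the selector keeps nearly the whole best-of-$k$ gain on reward that previews and features do not explain.

**Why blurring helps.** Each drawn feature differs from $U$ by a Gaussian vector of variance $1/t$ in every direction. The survivors may be far apart in norm, yet along any fixed direction they extend only about $\sqrt{2\log k/t}$ beyond $U$. The pool allows $t$ of order $\log M$ before draws start to repeat. The cell step adds precision $p$ without changing the exponential order of pool size needed, which halves the constant.

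**Combining with reward pruning.** Any rule that picks one of $n$ candidates from their previews and features can be run on $\lfloor N/n\rfloor$ disjoint blocks. The picks are independent, so Theorem 3 applies to them, with that rule's diversity and reward as the reference.

**Cost.** The one-stage version takes $O(Nd+N\log N)$ arithmetic operations. We make no running-time claim for the two-stage version.

## 6 Perfect previews and memory avoid the constraint

The lower bound rests on a preference that the selector can neither see nor learn. Removing either restriction shrinks the required pool exponentially.

**Proposition 2 (Linear pools).**

*(a) If $r=R$ and ties have probability zero, some selector has $D\ge D_0-4(k-1)/N$.*

*(b) Let $k$ divide $N$, and let $s$ be the sum of the features delivered so far for the prompt. Sort each pool by $\langle s,z_i\rangle$, cut it into consecutive blocks of size $k$, and keep a uniformly random block. For every prompt and final rule, the expected mean cosine distance among $T\ge2$ deliveries is at least*
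$$D_0-\frac{4k}N-\frac{\log T}{T-1}.$$

For a selector without memory, the quantity in (b) equals $D$, so the two settings are directly comparable. A small loss $\delta$ needs $k^{\Omega(1/\delta)}$ candidates per request without memory, however many requests there are. With memory, $O(k/\delta)$ candidates suffice once $T$ is of order $\delta^{-1}\log(1/\delta)$.

The rule in (b) again keeps similar survivors, now along the single direction that matters. Its analysis follows approachability and herding (Blackwell, 1956; Chen et al., 2010).

## 7 Conclusion

Even when the champion may be dropped, the final comparison limits output diversity. Without memory, its worst-case cost is $\Theta(\log k/\log N)$, and keeping similar survivors attains that rate.

These are worst-case results. They do not contradict the gains measured by Anonymous (2027), and our constants say little at $N=6$. We have run no experiments, and the upper bounds assume exact features at the cut. The leading constant remains open between $1/e$ and $1/2$.

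## References

Anonymous. From set diversity to output diversity: Progressive selection for inference-time alignment. Under review at ICLR, 2027.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19, 1973.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. arXiv:2107.05824, 2021.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

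B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. In *WWW*, 2009.

R. Guimarães and P. Perona. Inference-time scaling of diffusion models via progressive seed pruning. In *ECCV*, 2026.

A. Huang et al. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5, 2012.

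B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11, 1983.

M. Prada-Corral et al. A model of diverse sampling from language models. arXiv:2611.25003, 2026.

M. Salmani et al. Direct pass@k optimization for thought pruning: Balancing quality and diversity in test-time reasoning. arXiv:2610.31667, 2026.

V. Sriraman and A. Block. Revisiting the (sub)optimality of best-of-N for inference-time alignment. arXiv:2603.05739, 2026.

**Guide to the appendix.** Appendices A.1 to A.3 prove the results of Section 4. Appendices A.4 and A.5 prove Theorem 3, Appendix A.6 deduces Theorem 1, and Appendix A.7 proves Proposition 2.

## A Proofs

### A.1 The width identity

*Proof of Proposition 1.* Write $\mu(\theta)=\mathbb Ez_Y$. The winning feature is almost surely unique. An orthogonal map $O$ preserves the law of the pool and all inner products, so $\mu(O\theta)=O\mu(\theta)$. Taking maps that fix $\theta$ shows that $\mu(\theta)=b\theta$, and taking general maps shows that $b$ does not depend on $\theta$. Now
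$$b=\langle\theta,\mu(\theta)\rangle=\mathbb E\max_{i\in S}\langle\theta,z_i\rangle .$$
The law of the surviving features does not depend on $\theta$. Averaging over $\theta$ gives $b=\mathbb E\,\omega(S)$. □

### A.2 The lower bound at every pool size

Let $\mu_g=\mathbb E[z_Y\mid g]$, so that $\mathcal L=\mathbb E\|\mu_g\|^2$. By Cauchy–Schwarz,
$$\mathbb E\langle g,z_Y\rangle=\mathbb E\langle g,\mu_g\rangle\le\sqrt{d\,\mathcal L}. \tag{4}$$
We bound the left side from below. Let $\mathbb E_S$ denote expectation given the previews, the features and $S$. These are independent of $g$ and the $\xi_i$.

We use the softmax calculation of Chatterjee (2005). Let $(V_i,X_i)_{i\le k}$ be jointly Gaussian and centred, let $a_i$ be constants, and let $\pi_i\propto e^{\beta(a_i+X_i)}$. Since $\partial\pi_i/\partial X_j=\beta\pi_i(\mathbf 1_{i=j}-\pi_j)$, Gaussian integration by parts gives
$$\mathbb E\sum_i\pi_iV_i=\frac\beta2\,\mathbb E\sum_{i,j}\pi_i\pi_j\operatorname{Cov}(V_i-V_j,\,X_i-X_j). \tag{5}$$

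*Proof of Theorem 2(a).* Call a pool *separated* if all pairwise distances are at least one. Independent uniform unit vectors satisfy $\Pr\{\langle z,z'\rangle\ge1/2\}\le e^{-d/8}$ (Ball, 1997, Lemma 2.2). As $e^{-d/8}\le N^{-4}$, a pool fails to be separated with probability at most $1/(2N^2)$.

For $i\in S$ put $X_i=\langle g,z_i\rangle+\xi_i$ and $a_i=r_i/\sigma$. Then $Y$ is almost surely the unique maximiser of $a_i+X_i$, and $\Gamma=\mathbb EX_Y$.

Apply Eq. (5) twice. For $V_i=\langle g,z_i\rangle$ and $i\ne j$, the covariance is $\|z_i-z_j\|^2$. For $V_i=X_i$ it is $\|z_i-z_j\|^2+2$. On a separated pool, the first is at least a third of the second. Letting $\beta\to\infty$, dominated convergence gives
$$\mathbb E_S\langle g,z_Y\rangle\ge0\ \text{ on every pool},\qquad \mathbb E_S\langle g,z_Y\rangle\ge\tfrac13\mathbb E_SX_Y\ \text{ on separated pools}. \tag{6}$$
Each $X_i$ has variance two, so $\mathbb E_SX_Y\le\mathbb E_S\max_iX_i\le2\sqrt{\log k}$ on every pool. Hence
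$$\mathbb E\langle g,z_Y\rangle\ge\tfrac13\big(\Gamma-N^{-2}\sqrt{\log k}\big),$$
and Eq. (4) finishes the proof. □

*Proof of Theorem 2(b).* Number the survivors so that $a_1$ is largest. Then
$$X_Y\ge\max_i(a_i+X_i)-a_1\ge\max(X_1,X_2-h,\dots,X_k-h).$$
Jensen's inequality in $g$ gives $\mathbb E_SX_Y\ge\gamma_k$, where
$$\gamma_k=\mathbb E\max(\xi_1,\xi_2-h,\dots,\xi_k-h).$$
We have $\gamma_k\ge\gamma_2=\mathbb E(\xi_2-\xi_1-h)_+>0$, and $\gamma_k/\sqrt{2\log k}\to1$. So $\gamma_k\ge c'(h)\sqrt{\log k}$ for all $k\ge2$, with $c'(h)>0$.

The pool is separated with probability at least $7/8$. Eqs. (4) and (6) give $\mathcal L\ge(7\gamma_k/24)^2/d$, and $d\le34\log N$. □

### A.3 The constant $1/e$

Pairwise separation loses a constant factor. We use instead the number of candidates that fit in one ball.

**Lemma 1 (No crowded ball).** *Fix $0<\rho<e^{-1/2}$ and let $d=\lceil2\log N\rceil$. There is an $n=n(\rho)$ such that, with probability tending to one as $N\to\infty$, no ball of radius $\rho$ contains $n$ of $N$ independent uniform unit vectors.*

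*Proof.* Fix $\rho'\in(\rho,e^{-1/2})$ and put $\zeta=\rho'-\rho$. Projecting a centre onto the unit ball brings it no farther from any unit vector, so we may take centres in the unit ball. That ball has a $\zeta$-net of size at most $(3/\zeta)^d$. It suffices to consider balls of radius $\rho'$ centred on the net.

The part of the sphere inside such a ball $B$ lies on the boundary of a convex subset of $B$, namely its intersection with the unit ball. Surface area is monotone on convex sets, so this part has probability at most $(\rho')^{d-1}$. Using $N\le e^{d/2}$, the failure probability is at most
$$(3/\zeta)^d\big(N(\rho')^{d-1}\big)^n\le(\rho')^{-n}\big[(3/\zeta)(\sqrt e\,\rho')^n\big]^d .$$
Choose $n$ so that the bracket is below one. □

The next lemma is a form of Sudakov's inequality with constant $\sqrt2$. Its proof follows the free energy up to the freezing point, as in the random energy model (Derrida, 1981).

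**Lemma 2 (Uncrowded sets are wide).** *Fix $\rho,\varepsilon\in(0,1)$ and $n$. For all sufficiently large $k$, if no ball of radius $\rho$ contains $n$ of the unit vectors $x_1,\dots,x_k$, then*
$$W:=\mathbb E\max_i\langle g,x_i\rangle>(1-\varepsilon)\rho\sqrt{2\log k}.$$

*Proof.* Put $H=\log k$ and $\beta_*=\sqrt{2H}/\rho$, and suppose that $W\le(1-\varepsilon)\rho\sqrt{2H}$. Let
$$F(\beta)=\mathbb E\log\sum_ie^{\beta\langle g,x_i\rangle},\qquad \pi_i\propto e^{\beta\langle g,x_i\rangle},\qquad x_\pi=\sum_i\pi_ix_i .$$
Then $F(0)=H$ and $F'(\beta)=\mathbb E\sum_i\pi_i\langle g,x_i\rangle\le W$. Eq. (5), and the hypothesis applied to the ball centred at $x_\pi$, give
$$F'(\beta)=\beta\,\mathbb E\sum_i\pi_i\|x_i-x_\pi\|^2\ge\beta\rho^2\big(1-n\,\mathbb E\max_i\pi_i\big). \tag{7}$$

The variable $Q=-\log\max_i\pi_i$ has mean $F(\beta)-\beta W$. It is $2\beta$-Lipschitz in $g$, so its variance is at most $4\beta^2$ by the Gaussian Poincaré inequality. Call $\beta\in[0,\beta_*]$ *good* if $F(\beta)-\beta W\ge\varepsilon H/2$. For good $\beta$, Chebyshev's inequality gives
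$$\mathbb E\max_i\pi_i\le e^{-\varepsilon H/4}+\Pr\{Q\le\varepsilon H/4\}\le e^{-\varepsilon H/4}+\frac{128}{\varepsilon^2\rho^2H}.$$
For large $k$ this is at most $\varepsilon/(2n)$. Eq. (7) then gives $F'(\beta)\ge(1-\varepsilon/2)\rho^2\beta$ for every good $\beta$.

Zero is good. Let $[0,\beta_1]$ be the largest interval of good values starting there. Integrating the bound on $F'$,
$$F(\beta_1)-\beta_1W\ge H+(1-\varepsilon)\Big(\frac{\rho^2\beta_1^2}2-\rho\beta_1\sqrt{2H}\Big)\ge\varepsilon H .$$
By continuity, $\beta_1=\beta_*$. Hence $W\ge F'(\beta_*)\ge(1-\varepsilon/2)\rho\sqrt{2H}$, a contradiction. □

*Proof of Theorem 2(c).* Previews differ by at most $h\sigma$, so
$$\langle g,z_Y\rangle\ge\max_{i\in S}\langle g,z_i\rangle-h .$$
Fix $\rho<e^{-1/2}$ and $\varepsilon\in(0,1)$. On the event of Lemma 1, Lemma 2 applies to every $k$-subset of the pool. Off that event, the expected maximum is still nonnegative. Therefore
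$$\mathbb E\langle g,z_Y\rangle\ge(1-o(1))(1-\varepsilon)\rho\sqrt{2\log k}-h .$$
Eq. (4) gives $\mathcal L\ge\big((1-\varepsilon)^2\rho^2-o(1)\big)\log k/\log N$. Let $\varepsilon\to0$ and $\rho^2\to1/e$. □

### A.4 Three properties of the draws

Let $x_1,\dots,x_M$ be points of $\mathbb R^d$ and $\pi$ a distribution on their indices. Draw $I\sim\pi$, put $U=x_I+G/\sqrt t$, and draw $J_1,\dots,J_k$ independently from the law of $I$ given $U$. This is step 3 before repeats are replaced. Each $J_l$ has law $\pi$. Let $\phi$ be the density of $G/\sqrt t$.

**Lemma 3 (Precisions add).** *Let $w=\mathbb Ex_I$, and suppose that $\mathbb Ee^{\langle u,x_I-w\rangle}\le e^{\|u\|^2/(2p)}$ for all $u$. For every unit vector $\theta$,*
$$\mathbb E\max_l\langle\theta,x_{J_l}-w\rangle\le\sqrt{\frac{2\log k}{p+t}} .$$
*Without the hypothesis, the bound holds with $p=0$.*

*Proof.* Translate so that $w=0$, and let $f$ be the density of $U$. For any vector $\lambda$,
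$$\phi(u-x)e^{\langle\lambda,x\rangle}=\phi(u+\lambda/t-x)\,e^{\langle\lambda,u\rangle+\|\lambda\|^2/(2t)}.$$
Since $\mathbb EU=0$, Bayes' rule gives
$$\mathbb E\log\mathbb E\big[e^{\langle\lambda,x_I\rangle}\mid U\big]=\frac{\|\lambda\|^2}{2t}+\mathbb E\log\frac{f(U+\lambda/t)}{f(U)} .$$
Multiplying the last ratio by $e^{\langle v,U\rangle}$, for any vector $v$, leaves its expected logarithm unchanged. By Jensen's inequality, that term is therefore at most
$$\log\int e^{\langle v,u\rangle}f(u+\lambda/t)\,du\le-\frac{\langle v,\lambda\rangle}t+\frac{\|v\|^2}2\Big(\frac1p+\frac1t\Big).$$
The choice $v=p\lambda/(p+t)$ gives
$$\mathbb E\log\mathbb E\big[e^{\langle\lambda,x_I\rangle}\mid U\big]\le\frac{\|\lambda\|^2}{2(p+t)} .$$
Without the hypothesis, take $v=0$. The integral is then one, and the same bound holds with $p=0$.

Now take $\lambda=s\theta$ with $s>0$. Bound the maximum by the logarithm of a sum of exponentials, and apply Jensen's inequality given $U$:
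$$s\,\mathbb E\max_l\langle\theta,x_{J_l}\rangle\le\log k+\frac{s^2}{2(p+t)} .$$
Optimising over $s$ proves the lemma. □

The next bound uses the argument of Arimoto (1973) for the probability of correct decoding.

**Lemma 4 (Repeats are rare).** *Let $t=(1-\varepsilon)p$. Suppose that, for some point $w$, $\pi_i\le\gamma e^{-p\|x_i-w\|^2/2}$ for all $i$ in a set $A$. Then $\Pr\{J_1=J_2\in A\}\le\gamma^\varepsilon$.*

*Proof.* Write $\phi_i=\phi(\cdot-x_i)$ and $\phi_w=\phi(\cdot-w)$. The probability equals
$$\int\frac{\sum_{i\in A}(\pi_i\phi_i)^2}{\sum_i\pi_i\phi_i}\le\int\max_{i\in A}\pi_i\phi_i .$$
Put $\alpha=1/(1-\varepsilon)$, so that $\alpha t=p$. A Gaussian integral gives
$$\int(\phi_i/\phi_w)^\alpha\phi_w=e^{(\alpha-1)p\|x_i-w\|^2/2}.$$
Bound the maximum by the $\ell_\alpha$ norm and apply Jensen's inequality under $\phi_w$:
$$\int\max_{i\in A}\pi_i\phi_i\le\Big(\sum_{i\in A}\pi_i^\alpha\,e^{(\alpha-1)p\|x_i-w\|^2/2}\Big)^{1/\alpha}\le\gamma^{(\alpha-1)/\alpha}=\gamma^\varepsilon.\qquad\square$$

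**Lemma 5 (Cells).** *The maximiser $q$ of step 2 exists. For $w$ in its support, put $\pi_i^w=K_w(i)/(Mf_i)$.*

1. *Each $\pi^w$ is a distribution, and $\sum_wq(w)\pi^w$ is uniform on the shell.*
2. *Under $\pi^w$, the feature has mean $w$ and satisfies the hypothesis of Lemma 3.*
3. *There is a set $A$, omitting at most a fraction $M^{-\varepsilon/2}$ of the shell, on which $\pi_i^w\le M^{-\varepsilon/2}K_w(i)$ for every such $w$.*

*Proof.* The vectors $K_w\in\mathbb R^M$, together with zero, form a compact set. So $\sum_i\log f_i$ attains its maximum on their convex hull, at a finite combination with all $f_i>0$. That combination puts no weight on zero, since otherwise it could be scaled up.

Differentiating from $f$ towards $K_w$ gives the optimality condition of Lindsay (1983):
$$\frac1M\sum_i\frac{K_w(i)}{f_i}\le1\qquad\text{for every }w\in\mathbb R^d. \tag{8}$$
The $q$-average of the left side is one, so equality holds on the support of $q$. With the definition of $f_i$, this proves part 1.

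For part 2, complete the square and apply Eq. (8) at $w+u/p$:
$$\sum_i\pi_i^we^{\langle u,z_i-w\rangle}=e^{\|u\|^2/(2p)}\,\frac1M\sum_i\frac{K_{w+u/p}(i)}{f_i}\le e^{\|u\|^2/(2p)} .$$
Comparing first-order terms at $u=0$ shows that the mean is $w$.

For part 3, note that $K_{\bar z}(i)\ge e^{-p\rho^2/2}=M^{\varepsilon-1}$. Eq. (8) at $\bar z$ shows that the average of $1/f_i$ is at most $M^{1-\varepsilon}$. Take $A=\{i:1/f_i\le M^{1-\varepsilon/2}\}$ and apply Markov's inequality. □

### A.5 The guarantee for narrow selection

*Proof of Theorem 3.* Fix the whole pool, including its final rewards. Let shell $l$ have mean $\bar z_l$ and radius $\rho_l$, so that $\rho_1\le\dots\le\rho_m\le2$, and set $\rho_0=0$. Shells of radius zero satisfy all the bounds below trivially.

**Repeats.** Condition on the shell. In both versions, each of $J_1,\dots,J_k$ is uniform on it. In the two-stage version, Lemmas 4 and 5 give
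$$\Pr\{J_1=J_2\}\le M^{-\varepsilon/2}+M^{-\varepsilon^2/2}\le2M^{-\varepsilon^2/2}.$$
In the one-stage version, $\pi_i=1/M\le M^{-\varepsilon}K_{\bar z}(i)$, so Lemma 4 implies the same bound. By a union bound, some repeat occurs with probability at most $\eta$.

**Displacement.** Apply Lemma 3, within each cell in the two-stage version, where $p+t\ge2t$. The cell means average to $\bar z_l$. A replacement lies within $2\rho_l$ of $z_{J_1}$. Hence, for every unit vector $\theta$ and every final rule,
$$\mathbb E\big[\langle\theta,z_Y-\bar z_l\rangle\mid\text{shell }l\big]\le\sqrt{\frac{2\log k}{jt}}+2\rho_l\eta=\kappa\rho_l .$$
Let $y=\mathbb E[z_Y\mid\text{pool}]$ and $v=\frac1m\sum_l\rho_l^2$. Averaging over shells and maximising over $\theta$ gives $\|y-\bar z\|\le\kappa\sqrt v$.

**Diversity.** Every member of shell $l$ is at distance between $\rho_{l-1}$ and $\rho_l$ from $\bar z$. Therefore
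$$\mathbb E\big[\|z_Y-\bar z\|^2\mid\text{pool}\big]\ge v-\frac4m,\qquad v\ge\frac1{mM}\sum_i\|z_i-\bar z\|^2=1-\|\bar z\|^2 .$$
Eq. (2) is trivial if $\kappa>1$. For $\kappa\le1$,
$$1-\|y\|^2=\mathbb E\big[\|z_Y-\bar z\|^2\mid\text{pool}\big]-\|y-\bar z\|^2\ge(1-\kappa^2)(1-\|\bar z\|^2)-\frac4m .$$
Now average over pools. Jensen's inequality gives $D\ge\mathbb E[1-\|y\|^2]$, and independence gives $\mathbb E[1-\|\bar z\|^2]=(1-\frac1{mM})D_0$. This proves Eq. (2).

**Reward.** Candidate $J_1$ always survives and is uniform on the $mM$ candidates given the pool. So $\mathbb ER_Y\ge\mathbb ER_{J_1}=\mathbb ER$.

For Eq. (3), the selection is independent of the $\xi_i$. Consider the survivor with the largest $\xi_i$, breaking ties uniformly. Its noise has mean $\mathbb E\max(\xi_1,\dots,\xi_k)$. Given the previews, features and $S$, it is uniform on $S$. The average of $\psi$ over $S$ equals its average over $J_1,\dots,J_k$ unless a repeat occurs, so it has mean at least $\mathbb E\psi-\eta\Delta$. The delivered reward is at least that of this survivor. □

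### A.6 The minimax loss

*Proof of Theorem 1.* For every selector, the supremum of the loss over $g$ is at least $\mathcal L$. Theorem 2(b) and (c), with constant previews, therefore give both lower bounds.

For the upper bounds, suppose first that $\log k/\log N\to0$, allowing bounded $k$. Choose
$$m=\lceil\log^2N\rceil,\qquad M=\lfloor N/m\rfloor,\qquad \varepsilon^2=\frac{4\log k+2\log\log N}{\log M}.$$
Then $M\ge k$ eventually, $\log M\sim\log N$, $\varepsilon\to0$ and $\eta=1/\log N$. Theorem 3 gives
$$\Lambda(N,k)\le\kappa^2+\frac5m=\Big(\frac1j+o(1)\Big)\frac{\log k}{\log N}. \tag{9}$$
Taking $j=2$ proves the asymptotic upper bound.

Finally, suppose that $\Lambda(N,k)\log N/\log k\to\infty$ along some sequence. Since $\Lambda\le1$, that sequence has $\log k/\log N\to0$, contradicting Eq. (9). So the ratio is bounded by an absolute constant. □

### A.7 Perfect previews and memory

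Write $\mu=\mathbb Ez$.

*Proof of Proposition 2(a).* Keep the $k-1$ lowest previews and one uniformly chosen other candidate, which wins. Given the pool, the winner's law is within total variation $(k-1)/N$ of uniform. Hence $\|\mathbb Ez_Y-\mu\|\le2(k-1)/N$. The squared norm is $2$-Lipschitz on the unit ball, which gives the claim. □

*Proof of Proposition 2(b).* The values $\langle s,z_i\rangle$ lie in an interval of length $2\|s\|$. The maximum of each block is at most the mean of the next. The maximum of the last block is at most the mean of the first plus $2\|s\|$. Averaging over the $N/k$ blocks and over the fresh pool,
$$\mathbb E[\langle s,z_Y\rangle\mid\text{past}]\le b\|s\|,\qquad b=\min\{1,\|\mu\|+2k/N\}.$$

Let $s_n$ be the sum of the first $n$ delivered features and $v_n=\mathbb E\|s_n\|^2$, so that $v_1=1$. Then
$$v_{n+1}\le v_n+2b\sqrt{v_n}+1\le\Big(1+\frac1n\Big)v_n+b^2n+1 .$$
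Dividing by $n+1$,
$$\frac{v_{n+1}}{n+1}\le\frac{v_n}n+b^2+\frac{1-b^2}{n+1}.$$
Summing gives $v_T/T\le1+b^2(T-1)+\log T$. The expected mean inner product between distinct deliveries is therefore
$$\frac{v_T-T}{T(T-1)}\le b^2+\frac{\log T}{T-1}.$$
Since $b^2\le\|\mu\|^2+4k/N$, the claim follows. □
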